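\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\HT}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Short Convergence Proof for Federated Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard thresholding lets clients with different data distributions train a
sparse model together. Tong, Liang, Zhu and Bi introduced two such methods,
Fed-HT and FedIter-HT, and bounded their errors by a geometrically decreasing
term plus a bias term.

We prove both bounds, with their original constants, by one short and
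self-contained argument. Each local step contracts with a factor to spare,
and this factor pays for the thresholding at the server. Under the stated
hypotheses the bias term is zero. The same argument covers an arbitrary sparse
target, with a bias that does not depend on the number of local steps. For such
targets the original bias constants are too small, and ours is optimal within
a factor $5/2$.
\end{abstract}

\section{Introduction}

In federated sparse learning, $N$ clients with private differentiable losses
$f_i$ and weights $p_i\ge0$, $\sum_ip_i=1$, cooperate through a server to solve
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^d} f(x)=\sum_{i=1}^Np_if_i(x)
\quad\text{subject to}\quad \|x\|_0\le\tau .
\end{equation}
Tong, Liang, Zhu and Bi \cite{tong} proposed two algorithms for this problem.
In Fed-HT, each client takes $K$ stochastic gradient steps, and the server
averages the results and keeps the $\tau$ entries of largest magnitude. In
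FedIter-HT, the clients also threshold after every step. The main results of
\cite{tong}, Theorems 3.1 and 4.1, give linear convergence for both methods.
Our numbering and comments refer to the arXiv version of that paper.

The proofs in \cite{tong} rest on an expansion bound for hard thresholding,
imported from \cite{li16}, and on a co-coercivity lemma. They split the
stochastic gradient into three parts. For FedIter-HT the computation is repeated
with gradients restricted to unions of supports, which depend on the current
minibatch. Jeong, Needell and Qin \cite{jeong} later began their analysis of a
different algorithm, federated gradient matching pursuit, in the same way.

On a single machine a more direct route is known. Liu and Barber \cite{liu}
computed the relative concavity of hard thresholding. From this, de Vazelhes,
Yuan and Gu \cite{vazelhes} derived a sharp three-point inequality. They combined
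it with weighted telescoping sums to simplify the objective-value analyses of
deterministic \cite{jain} and stochastic \cite{zhou} iterative hard thresholding.
These two papers are the closest to ours in method. The three-point inequality,
and the idea of applying it to a stochastic gradient step, come from them.

\textbf{Our Main Contributions} are the following.

(a) We prove the two theorems of \cite{tong} together. A non-sharp three-point
inequality suffices, and we obtain it from two elementary norm estimates. It
shows that every local step gains a factor $1-\alpha$ beyond the required
contraction, where $\alpha$ measures the expansion of thresholding. The server
loses only that factor. The proof imports no lemma, and it uses no co-coercivity,
no restricted gradients and no tracking of supports.

(b) We identify the source of the bias. In \cite{tong}, the target $x^*$ solves
\eqref{problem} and has fewer than $\tau$ nonzero entries. As is well known
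\cite{beck}, this forces $\nabla f(x^*)=0$, so the bias terms vanish. The
statistical applications in \cite{tong}, however, use a sparse target that need
not solve \eqref{problem}. Our argument covers this case by carrying one extra
term (Section~\ref{sec:general}).

\section{Preliminaries}

\begin{table}[h]
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$\HT_m(x)$ & keeps $m$ entries of largest magnitude, with any rule for ties
(the identity if $m\ge d$)\\
$\pi_{\mathcal I}(x)$ & sets the entries outside $\mathcal I$ to zero\\
$x^*,\ \tau^*$ & the target and its sparsity $\|x^*\|_0$, with $1\le\tau^*<\tau$\\
$\alpha$ & $2\sqrt{\tau^*}/\sqrt{\tau-\tau^*}$\\
$K,\ b_t$ & the number of local steps, and the batch size in round $t$\\
$\kappa_s,\ q_s$ & $l_s/\rho_s\ge1$ and $1-1/(12\kappa_s)$\\
$\sigma^2$ & $\sum_ip_i\sigma_i^2$\\
$e_t$ & $E\|x_t-x^*\|^2$, so that $e_0=\|x_0-x^*\|^2$\\
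\hline
\end{tabular}
\end{table}

The assumptions are those of \cite{tong}.

\begin{assumption}\label{a1}
For every client $i$ and all $u,v$ with $\|u-v\|_0\le s$,
\[
\frac{\rho_s}{2}\|u-v\|^2\le f_i(u)-f_i(v)-\langle\nabla f_i(v),u-v\rangle
\le\frac{l_s}{2}\|u-v\|^2 ,
\]
where $\rho_s>0$. A sampled gradient of $f_i$ is unbiased and has variance at
most $\sigma_i^2$. Thus a fresh minibatch of size $b$ at $x$ gives
$g=\nabla f_i(x)+\zeta$, where $E\zeta=0$ and $E\|\zeta\|^2\le\sigma_i^2/b$
conditionally on the past.
\end{assumption}

\begin{assumption}\label{a2}
There is $\B>1$ such that, for every $x$ and every index set $\mathcal I$,
\[
\sum_ip_i\|\pi_{\mathcal I}\nabla f_i(x)\|^2
\le\B^2\|\pi_{\mathcal I}\nabla f(x)\|^2 .
\]
\end{assumption}

Both algorithms start from a $\tau$-sparse vector $x_0$. In round $t$ they
compute\footnote{We count $K$ local steps from $x^{(i)}_{t,0}=x_t$, as the text
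and the proofs of \cite{tong} do. The pseudocode there starts the index at $1$.}
\begin{equation}\label{alg}
x^{(i)}_{t,0}=x_t,\qquad
x^{(i)}_{t,k+1}=P\big(x^{(i)}_{t,k}-\gamma g^{(i)}_{t,k}\big)\quad(0\le k<K),
\qquad
x_{t+1}=\HT_\tau\Big(\sum_ip_ix^{(i)}_{t,K}\Big),
\end{equation}
where $g^{(i)}_{t,k}$ is a minibatch gradient of $f_i$ at $x^{(i)}_{t,k}$, of
batch size $b_t$. For Fed-HT, $P$ is the identity and $s=d$. For FedIter-HT,
$P=\HT_\tau$ and $s$ is any level with $s\ge2\tau$.

Let $\C$ be the range of $P$. It contains $x^*$ and all iterates, and
Assumption~\ref{a1} applies to any two of its points. We omit the subscript $s$
when it is clear, and define
\[
\Delta_i=f_i(x^*)-\inf_{\C}f_i,\qquad \Delta=\sum_ip_i\Delta_i .
\]
These gaps are nonnegative, and they are finite by Assumption~\ref{a1}. The
quantity $\Delta$ is a sparse analogue of the heterogeneity measure of
\cite{li20}. Our conditions on the stepsize and the sparsity level are
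\begin{equation}\label{cond}
\gamma=\frac1{6l},\qquad (1+2\alpha)q\le1 .
\end{equation}
The second says that $2\alpha\le1/(12\kappa-1)$, or equivalently that
$\tau\ge(16(12\kappa-1)^2+1)\tau^*$. In particular, $\alpha\le1/22$.

The analysis consists of three lemmas, which are proved in the Appendix.
None of them requires $x^*$ to be optimal. The first is a weaker form of
\cite[Lemma 3.2]{vazelhes}.

\begin{lemma}[One thresholding]\label{l1}
If $z=\HT_\tau(y)$ or $z=y$, then
\[
(1-\alpha)\|z-x^*\|^2\le\|y-x^*\|^2-\|y-z\|^2 .
\]
\end{lemma}

\begin{lemma}[One local step]\label{l2}
Suppose that Assumption~\ref{a1} and \eqref{cond} hold. Let $x\in\C$ and
$z=P(x-\gamma g)$, where $g$ is a minibatch gradient of $f_i$ at $x$, of batch
size $b$. Then
\[
E\|z-x^*\|^2\le(1-\alpha)
\Big(q\|x-x^*\|^2+\frac{\sigma_i^2/b+5l\Delta_i}{12l^2}\Big).
\]
\end{lemma}

\begin{lemma}[All rounds]\label{l3}
Suppose that Assumption~\ref{a1} and \eqref{cond} hold, and put
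$\xi=(1-q^K)\kappa/l^2$. Suppose that $\theta$ satisfies
\begin{equation}\label{batch}
\xi\sigma^2/b_t\le(\theta-q^K)\,\theta^te_0\qquad\text{for all }t\ge0 .
\end{equation}
Then $e_T\le\theta^Te_0+5\Delta/\rho$ for all $T\ge0$.
\end{lemma}

\section{The Fed-HT Algorithm}

Here $P$ is the identity and $s=d$. The following is Theorem 3.1 of
\cite{tong}. As there, the batch condition presupposes $x_0\ne x^*$.

\begin{theorem}\label{t1}
Let $x^*$ solve \eqref{problem}, and let Assumptions~\ref{a1} and \ref{a2} hold.
Let $\gamma=1/(6l_d)$ and $\tau\ge(16(12\kappa_d-1)^2+1)\tau^*$. Put
\[
\theta_1=(1+2\alpha)q_d^K,\quad \psi_1=(1+\alpha)q_d^K,\quad
\delta_1=\alpha q_d^K,\quad
\xi_1=\frac{(1+\alpha)(1-q_d^K)\kappa_d}{l_d^2}.
\]
If $b_t\ge\Gamma_1/\theta_1^t$ with $\Gamma_1\ge\xi_1\sigma^2/(\delta_1e_0)$,
then Fed-HT satisfies
\[
E\|x_T-x^*\|^2\le\theta_1^T\|x_0-x^*\|^2+g_1(x^*),\qquad
g_1(x^*)=\frac{\xi_1\B^2}{1-\psi_1}\|\nabla f(x^*)\|^2 .
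\]
Moreover, $\nabla f(x^*)=0$, so $g_1(x^*)=0$.
\end{theorem}

Since the gradient vanishes, smoothness also gives
$E[f(x_T)-f(x^*)]\le\frac{l_d}{2}\theta_1^Te_0$.

\section{The FedIter-HT Algorithm}

Here $P=\HT_\tau$ and $s\ge2\tau$, which includes the level $s=2\tau+\tau^*$ of
\cite{tong}. Constants valid at level $d$ are valid at level $s$, so we take
$\kappa_s\le\kappa_d$, as that paper does. The following is its Theorem 4.1.

\begin{theorem}\label{t2}
Let $x^*$ solve \eqref{problem}, and let Assumptions~\ref{a1} and \ref{a2} hold.
Let $\gamma=1/(6l_s)$ and $\tau\ge\big(16(q_d^{-1/2}-1)^{-2}+1\big)\tau^*$. Put
\[
\theta_2=(1+2\alpha)^2q_s,\quad \psi_2=(1+\alpha)^2q_s,\quad
\delta_2=(2\alpha+2\alpha^2)q_s^K,\quad
\xi_2=\frac{(1+\alpha)^2(1-q_s^K)\kappa_s}{l_s^2}.
\]
If $b_t\ge\Gamma_2/\theta_2^t$ with $\Gamma_2\ge\xi_2\sigma^2/(\delta_2e_0)$,
then FedIter-HT satisfies
\[
E\|x_T-x^*\|^2\le\theta_2^T\|x_0-x^*\|^2+g_3(x^*),\qquad
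g_3(x^*)=\frac{\xi_2\B^2}{1-\psi_2}
\|\pi_{\widetilde{\mathcal I}}\nabla f(x^*)\|^2 ,
\]
where $\widetilde{\mathcal I}=\supp(\HT_{2N\tau}(\nabla f(x^*)))\cup\supp(x^*)$.
Moreover, $\nabla f(x^*)=0$, so $g_3(x^*)=0$.
\end{theorem}

Again $E[f(x_T)-f(x^*)]\le\frac{l_s}{2}\theta_2^Te_0$ follows. The proof allows
any $\theta_2\ge(1+2\alpha)^2q_s^K$, used in both the batch size and the
conclusion. It therefore also gives the rate with exponent $K$ that appears in
the appendix of \cite{tong}.

\begin{remark}
The hypotheses give $0<\psi_j<\theta_j\le1$ for $j=1,2$. The strict inequality
$\theta_j<1$ asserted in \cite{tong} fails only at an endpoint: the sparsity
condition is an equality, and $K=1$ (for $j=1$) or $\kappa_s=\kappa_d$
(for $j=2$). The error bounds hold there as well.
\end{remark}

\subsection{Analysis for arbitrary sparse targets}\label{sec:general}

In statistical estimation, $x^*$ is the true parameter, and the empirical
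gradient at $x^*$ is usually nonzero. Lemma~\ref{l3} still applies, and it only
remains to bound $\Delta$.

\begin{corollary}\label{c1}
In Theorems~\ref{t1} and \ref{t2}, drop the requirement that $x^*$ solve
\eqref{problem} and keep the other hypotheses. Then
\[
E\|x_T-x^*\|^2\le\theta_j^T\|x_0-x^*\|^2+\frac{5\B^2G^2}{2\rho^2}.
\]
Here $j=1$, $\rho=\rho_d$ and $G=\|\nabla f(x^*)\|$ for Fed-HT, while
$j=2$, $\rho=\rho_s$ and $G=\|\pi_{\widetilde{\mathcal I}}\nabla f(x^*)\|$ for
FedIter-HT.
\end{corollary}

This bias depends on $\B$ and on the gradient exactly as $g_1$ and $g_3$ do, and
it does not depend on $K$. The coefficients of $g_1$ and $g_3$ cannot be kept in
this generality, even when $x^*$ is the best $\tau^*$-sparse vector. To see this,
take $K=1$, $x_0=0$, $d>\tau$, exact gradients, and identical losses
\[
f_i(u)=\frac\kappa2(u_1-2)^2+\frac12(u_2-1)^2+\frac12\sum_{m\ge3}u_m^2,
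\qquad\kappa>1 .
\]
Then $\rho=1$, $l=\kappa$, and every $\B>1$ is admissible. The best $1$-sparse
vector is $x^*=(2,0,\dots,0)$, and $G=1$. The iterates use only the first two
coordinates, so thresholding leaves them unchanged. Both algorithms are therefore
gradient descent and converge to $(2,1,0,\dots,0)$. Hence $e_T\to1$.

On the other hand, as $\tau\to\infty$ we have $\alpha\to0$ and
$\theta_j\to q<1$, while $g_1(x^*)$ and $g_3(x^*)$ both tend to $\B^2/\kappa$.
If $\B^2<\kappa$, the original bounds thus fail for large $\tau$ and $T$.
Letting $\B\downarrow1$ also shows that the constant $5/2$ in
Corollary~\ref{c1} cannot be replaced by a number below $1$.

The discrepancy arises because the proofs in \cite{tong} apply co-coercivity with
the sign of $\langle\nabla f_i(x^*),x-x^*\rangle$ reversed. This is harmless when
$x^*$ solves \eqref{problem}, since the term is then zero.

\section{Conclusion}

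The convergence theorems for Fed-HT and FedIter-HT follow from one inequality for
a local step, which holds whether or not the client thresholds. Its spare factor
$1-\alpha$ cancels the expansion at the server. A full round therefore contracts
the squared error by $q^K$, apart from sampling noise and the gap $\Delta$. This
gap is zero when the target solves \eqref{problem} with fewer than $\tau$ nonzero
entries, and it gives the statistical bias for other sparse targets.

\appendix

No cited result is used below. The absorption of the noise in Lemma~\ref{l2} is
standard in stochastic proximal methods \cite{lan}. The averaging step and the
induction with geometric batch sizes in Lemma~\ref{l3} follow \cite{tong}; see
also \cite{zhou}.

\subsection{Proof of Lemma~\ref{l1}}

\begin{proof}
The case $z=y$ is trivial. Otherwise $z$ has $\tau$ nonzero entries, each of
magnitude at least $\lambda=\|y-z\|_\infty$. At least $\tau-\tau^*$ of them lie
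outside $\supp(x^*)$, so $\lambda\sqrt{\tau-\tau^*}\le\|z-x^*\|$. The vector $z$
vanishes on the support of $y-z$, so $x^*-z$ has at most $\tau^*$ nonzero entries
there. By the Cauchy--Schwarz inequality,
\[
2\langle y-z,x^*-z\rangle\le2\lambda\sqrt{\tau^*}\,\|z-x^*\|
\le\alpha\|z-x^*\|^2 .
\]
The left side equals $\|y-z\|^2+\|z-x^*\|^2-\|y-x^*\|^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{l2}}

\begin{proof}
Apply Lemma~\ref{l1} to $y=x-\gamma g$. The terms $\gamma^2\|g\|^2$ cancel,
leaving
\begin{equation}\label{three}
(1-\alpha)\|z-x^*\|^2\le\|x-x^*\|^2-\|x-z\|^2+2\gamma\langle g,x^*-z\rangle .
\end{equation}
Write $g=\nabla f_i(x)+\zeta$. Strong convexity at $(u,v)=(x^*,x)$ and smoothness
at $(u,v)=(z,x)$, together with $f_i(x^*)-f_i(z)\le\Delta_i$, give the first line
below. Young's inequality gives the second:
\begin{align*}
2\gamma\langle\nabla f_i(x),x^*-z\rangle
&\le2\gamma\Delta_i-\gamma\rho\|x-x^*\|^2+\tfrac16\|x-z\|^2,\\
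2\gamma\langle\zeta,x^*-z\rangle
&\le2\gamma\langle\zeta,x^*-x\rangle+\tfrac65\gamma^2\|\zeta\|^2
+\tfrac56\|x-z\|^2 .
\end{align*}
Substitute both into \eqref{three}. The terms $\|x-z\|^2$ cancel, and
$\langle\zeta,x^*-x\rangle$ has mean zero, so
\[
(1-\alpha)E\|z-x^*\|^2\le(1-\gamma\rho)\|x-x^*\|^2
+\frac{\sigma_i^2}{30l^2b}+\frac{\Delta_i}{3l}.
\]
By \eqref{cond},
\[
1-\gamma\rho=2q-1\le(1-2\alpha)q\le(1-\alpha)^2q .
\]
Since $(1-\alpha)^2\ge4/5$, the two error terms sum to at most
$(1-\alpha)^2(\sigma_i^2/b+5l\Delta_i)/(12l^2)$. Divide by $1-\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{l3}}

\begin{proof}
Apply Lemma~\ref{l2}, conditionally on the past, to the $K$ steps of client $i$.
Keep the factor $1-\alpha$ in the last step and bound it by $1$ in the others.
Since $\sum_{k<K}q^k/(12l^2)=\xi$,
\[
E\|x^{(i)}_{t,K}-x^*\|^2\le(1-\alpha)
\big(q^Ke_t+\xi(\sigma_i^2/b_t+5l\Delta_i)\big).
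\]
At the server, Lemma~\ref{l1} and convexity of the squared norm give
$(1-\alpha)e_{t+1}\le\sum_ip_iE\|x^{(i)}_{t,K}-x^*\|^2$. The factors $1-\alpha$
cancel, and $\xi l=(1-q^K)/\rho$, so
\[
e_{t+1}-5\Delta/\rho\le q^K(e_t-5\Delta/\rho)+\xi\sigma^2/b_t .
\]
By \eqref{batch}, the bound $e_t-5\Delta/\rho\le\theta^te_0$ passes from $t$ to
$t+1$. It holds at $t=0$ because $\Delta\ge0$.
\end{proof}

\subsection{Proof of Theorems~\ref{t1} and \ref{t2}}

\begin{proof}
Let $j=1$ for Fed-HT and $j=2$ for FedIter-HT. For $j=1$, the sparsity condition
is the one in \eqref{cond}. For $j=2$, it says that $(1+2\alpha)^2q_d\le1$, which
implies \eqref{cond} because $q_s\le q_d$. In both cases $\xi\le\xi_j$ and
$\delta_j\le\theta_j-q^K$, so
\[
\xi\sigma^2/b_t\le\delta_j\theta_j^te_0\le(\theta_j-q^K)\theta_j^te_0 .
\]
Lemma~\ref{l3} now gives
\begin{equation}\label{final}
e_T\le\theta_j^Te_0+5\Delta/\rho .
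\end{equation}

Finally we use the optimality of $x^*$. Since $\tau^*<\tau$, changing any one
coordinate of $x^*$ keeps it feasible for \eqref{problem}. Hence
$\nabla f(x^*)=0$. Assumption~\ref{a2} gives $\nabla f_i(x^*)=0$ whenever
$p_i>0$, and Assumption~\ref{a1} then shows that $x^*$ minimizes each such $f_i$
on $\C$. Thus $\Delta=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{c1}}

\begin{proof}
The derivation of \eqref{final} did not use optimality, so it suffices to show
that $\Delta\le\B^2G^2/(2\rho)$. Take any $z_1,\dots,z_N\in\C$ and let
$J=\bigcup_i\supp(z_i-x^*)$. By Assumption~\ref{a1},
\[
f_i(x^*)-f_i(z_i)\le\langle\pi_J\nabla f_i(x^*),x^*-z_i\rangle
-\frac\rho2\|x^*-z_i\|^2\le\frac{\|\pi_J\nabla f_i(x^*)\|^2}{2\rho}.
\]
Assumption~\ref{a2} then gives
\[
\sum_ip_i\big(f_i(x^*)-f_i(z_i)\big)
\le\frac{\B^2\|\pi_J\nabla f(x^*)\|^2}{2\rho}\le\frac{\B^2G^2}{2\rho}.
\]
The last inequality is immediate for Fed-HT. For FedIter-HT, $|J|\le2N\tau$, so
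$\|\pi_J\nabla f(x^*)\|\le\|\HT_{2N\tau}(\nabla f(x^*))\|\le G$. Take the
supremum over $z_1,\dots,z_N$.
\end{proof}

\end{document}
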